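# A nonlocal curvature flow for the peels of random planar samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The peel of a finite subset of Euclidean space is the support of the distribution that maximizes its quadratic entropy. We study iterated peeling of $n$ independent points drawn from a continuous positive density on a planar convex body. Almost surely, every subsequential limit on the time scale $n^{2/3}$ solves an explicit nonlocal curvature flow, driven by the cube root of the diversity-maximizing density of the evolving set. For Lipschitz densities, the solution is unique and the process converges for as long as a regular solution exists. This covers the entire process for positive radial Lipschitz densities on a disc. There the final peel converges to the center, and there are asymptotically $2^{1/3}$ peels per convex layer. For other densities on the disc, the final peel can converge to any prescribed interior point while the medoid stays near the center.

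## 1 Introduction

Huntsman [7] orders a metric space from its outliers to its center by repeatedly removing the *peel*. This is the support of the distribution that maximizes mean distance, or equivalently diversity [10] at scale zero. Experiments in [7, 8] suggest that the last peel behaves like a medoid. To interpret such an ordering, one needs to know what it converges to as the sample grows.

For convex hull peeling this is understood. Dalal [5] found the order of the number of layers. Calder and Smart [3], in the work closest to ours, proved that the layers converge to a flow that in the plane is weighted affine curve shortening. Bou-Rabee and Morfe [2] obtained limits for Pareto peeling. Those processes are monotone: adding data never makes a point shallower. Peels are not monotone (Example 1), since each solves a quadratic program that couples all remaining points. We know of no earlier limiting equation for them.

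This paper finds the equation in the plane. For any continuous positive density on a convex body, Theorem 1 shows that all subsequential limits solve it, with an exact constant, until their area vanishes. For Lipschitz densities, Theorem 2 gives uniqueness and stability while a regular solution exists. We then compute the limiting depth and final peel for a family of densities that includes the radial ones. We do not prove uniqueness in the absence of a regular solution, and we do not treat higher dimensions.

The link to convex peeling is a curvature identity (Lemma 1). It implies that after a local quadratic change of coordinates, a peel removes hull vertices carrying nearly all of the exterior angle. We show that such incomplete peeling has nearly the Calder–Smart speed. Besides results of [3], the proofs borrow its exploration filtration, the sliding paraboloids of elliptic regularity theory [12], and the relative energy method [4]. The longer proofs are in appendices.

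## 2 Peels, potentials, and hulls

A *body* is a compact convex subset of $\mathbb R^2$ with interior. Sets converge in the Hausdorff metric $d_H$, and $\mathcal H$ denotes length.

Euclidean distance has strict negative type: the quadratic entropy $\iint|x-x'|\,d\mu\,d\mu$ is negative for nonzero compactly supported signed measures of mass zero. It therefore has a unique maximizer $\mu_K$ among probability measures on a nonempty compact set $K$. For finite $K$, the *peel* is the support of this exact maximizer. Write $c_K$ for the maximum, and define the *potential* and the *hull* by
$$U_K(x):=\int|x-x'|\,d\mu_K(x'),\qquad L_K:=\{U_K\le c_K\}.$$
A probability measure on $K$ equals $\mu_K$ iff every point of its support maximizes its potential over $K$ [1]. Thus $K\subseteq L_K$, and
$$\mu_{K'}=\mu_K\quad\text{whenever}\quad\operatorname{supp}\mu_K\subseteq K'\subseteq L_K.\tag{1}$$

If $\mu_K$ lives on a line, then $L_K$ is a segment or a point. So for noncollinear $K$, the potential is strictly convex and $L_K$ is a strictly convex body with boundary $\{U_K=c_K\}$. By uniqueness, $\mu_K$ depends weakly continuously on the body $K$, and hence $U_K$ and $L_K$ are continuous in $K$.

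**Example 1.** Let $K=\{(\pm1,0),(0,1),x\}$ with $x=(0,-\varepsilon)$. For small $\varepsilon>0$, the point $x$ is interior to the hull of the other three, so it is not in the peel (cf. [6]). Now add $(0,H)$. If $x$ were still unpeeled, the maximizer would be that of $\{(\pm1,0),(0,H)\}$, whose weights tend to $(\frac14,\frac14,\frac12)$ as $H\to\infty$. But then
$$U(x)-U(1,0)\to\tfrac12(\sqrt{1+\varepsilon^2}-1+\varepsilon)>0,$$
a contradiction. Adding a distant point has moved $x$ into the peel.

For noncollinear $K$, let $x\in\partial L_K$ have outer normal $\nu=(\cos\theta,\sin\theta)$, and put
$$g:=\int_{x'\ne x}\frac{\langle x-x',\nu\rangle}{|x-x'|}\,d\mu_K(x')\in[0,1],\qquad A:=\int_{x'\ne x}\frac{\langle x-x',\nu\rangle^2}{|x-x'|^3}\,d\mu_K(x').$$
If $x$ is not an atom, its normal is unique and $g=|\nabla U_K(x)|>0$.

**Lemma 1 (Curvature identity).** *As measures on $\partial L_K$,*
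$$g\,d\theta=2\,d\mu_K+A\,d\mathcal H.\tag{2}$$

*Proof.* Let $\gamma$ parametrize $\partial L_K$ by arclength, fix $x'$ on it, and put $e=(\gamma-x')/|\gamma-x'|$, with $e=0$ at $x'$. The derivative of $|\gamma-x'|$ is $\langle e,\gamma'\rangle$, which jumps by $2$ at $x'$. Since $d\gamma'=-\nu\,d\theta$, the second derivative is
$$2\delta_{x'}+\frac{\langle e,\nu\rangle^2}{|\gamma-x'|}\,d\mathcal H-\langle e,\nu\rangle\,d\theta.$$
Its total variation is at most $4\pi$. Integrate against $d\mu_K(x')$ and use that $U_K\circ\gamma$ is constant. ∎

For finite $K$, the hull thus has corners exactly at the peel, and curvature $A/g$ between them. If instead $\mu_K=\sigma\,d\mathcal H$, its curvature is $2\sigma/g+A/g$.

**Example 2.** On a disc of radius $\rho$ we have $\sigma=1/(2\pi\rho)$ and $g=2/\pi$. So $2\sigma/g=1/(2\rho)$, exactly half of the curvature.

## 3 The peeling flow

Let $f$ be a continuous positive probability density on a body $\Omega$. Let $R_0$ consist of the first $n$ terms of an i.i.d. sequence with density $f$. Let $S_k$ be the peel of $R_k$ and $R_{k+1}:=R_k\setminus S_k$. Points of $S_k$ have *depth* $k$, and $N$ is the number of nonempty peels.

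Convex peeling of a set $Y$ is given by $Y_0=Y$ and $Y_{j+1}=Y_j\cap\operatorname{int}\operatorname{conv}Y_j$. Its $j$th layer is $Y_{j-1}\setminus Y_j$, and its height function is $h_Y(x)=\#\{j\ge0:x\in\operatorname{int}\operatorname{conv}Y_j\}$. For a unit Poisson process $Y$ on $\{(s,y):y>s^2/2\}$, Calder and Smart [3, (1.21)] proved that almost surely
$$h_Y(0,y)/y\to\alpha\in(0,\infty)\quad\text{as }y\to\infty.\tag{3}$$
Their simulations suggest $\alpha=4/3$.

### 3.1 Limits of iterated peeling

The *peeling flow* moves the boundary of a body $K$ with $\mu_K=\sigma\,d\mathcal H$ inward at normal speed
$$\boxed{\,V=\frac1{\alpha f^{2/3}}\left(\frac{2\sigma}{|\nabla U_K|}\right)^{1/3}.}\tag{4}$$
Parts of the boundary that carry no mass stand still.

A *solution* on $[0,T)$ is a continuous decreasing family of bodies with $K_0=\Omega$, such that $\mu_{K_t}\ll\mathcal H|_{\partial K_t}$ for almost every $t$, and
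$$\int_0^T\!\!\int_{K_t}\partial_t\varphi\,dx\,dt=\int_0^T\!\!\int_{\partial K_t}\varphi V\,d\mathcal H\,dt\tag{5}$$
for all $\varphi\in C_c^1(\mathbb R^2\times(0,T))$. It is *complete* if its area tends to zero as $t\uparrow T$.

**Theorem 1 (Peeling flow theorem).** *Almost surely, every sequence of sample sizes tending to infinity has a subsequence along which*
$$n^{-2/3}N\to T\in(0,\infty),\qquad\operatorname{conv}R_{\lfloor tn^{2/3}\rfloor}\to K_t$$
*locally uniformly in $t\in[0,T)$, where $(K_t)$ is a complete solution of the peeling flow on $[0,T)$.*

In particular, complete solutions always exist. The proof is in §A.

### 3.2 Uniqueness and stability

A solution is *regular on* $[0,t_1]$ if its radial function $r$ about some interior point of $K_{t_1}$ lies in $C^1([0,t_1];C^2(S^1))$ and satisfies $\partial_tr<0$.

**Theorem 2 (Stability of regular solutions).** *Let $(K_t^*)$ be a solution for a positive Lipschitz density $f^*$ on $\Omega$, regular on $[0,t_1]$. There are $\beta_0,C>0$ such that if $\|f-f^*\|_\infty\le\beta_0$, then every complete solution for $f$ has $T>t_1$ and*
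$$\sup_{t\le t_1}d_H(K_t,K_t^*)\le C\|f-f^*\|_\infty.$$
*In particular, if $f=f^*$, then almost surely $\operatorname{conv}R_{\lfloor tn^{2/3}\rfloor}\to K^*_t$ uniformly on $[0,t_1]$, without passing to a subsequence.*

**Proposition 1 (Short-time regularity).** *If $f$ and $\partial\Omega$ are smooth and $\mu_\Omega$ has a positive continuous density on $\partial\Omega$, then some solution is regular on an interval $[0,t_1]$ with $t_1>0$.*

The proofs are in §B and §C. Computations of Finch [6] indicate that the positivity hypothesis holds for an ellipse of axis ratio $2$ and fails for ratio $3$.

## 4 Applicability to depth and medoids

Let $\Omega$ be the unit disc. Let $z:[0,1]\to\mathbb R^2$ be smooth and constant near $0$, with $|z'|<1$ and $z(1)=0$. Each $x\in\Omega$ equals $z(\rho)+\rho\nu$ for a unique $\rho=\rho(x)$ and a unit vector $\nu$.

**Corollary 1.** *Suppose $f(x)=\chi(\rho)(1+\langle z'(\rho),\nu\rangle)^{-3/2}$ with $\chi$ positive and Lipschitz. Almost surely, the final peel converges to $z(0)$, and uniformly over sample points,*
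$$n^{-2/3}\operatorname{depth}(x)=\alpha\int_{\rho(x)}^1(2\rho)^{1/3}\chi(\rho)^{2/3}\,d\rho+o(1).$$

*Proof.* The disc with center $z(\rho(t))$ and radius $\rho(t)$ has inward speed $-\dot\rho\,(1+\langle z',\nu\rangle)$. By Example 2, it solves (4) when $\dot\rho=-\alpha^{-1}\chi^{-2/3}(2\rho)^{-1/3}$. This solution is regular until it shrinks to $z(0)$, so by Theorem 2 it is the only complete solution. Theorem 1 and the inclusions (6) below show that rescaled depth converges to its arrival time. ∎

**Example 3.** Taking $z\equiv0$ gives every positive radial Lipschitz density. Convex peeling depth obeys the same formula with $\rho^{1/3}$ in place of $(2\rho)^{1/3}$ [3, Corollary 1.3 and (1.9)]. Hence almost surely
$$\frac{\text{number of peels}}{\text{number of convex layers}}\to2^{1/3}.$$
For the uniform density, $N\sim\frac34\alpha\,(2/\pi^2)^{1/3}n^{2/3}$.

**Example 4.** Let $z(0)$ be any interior point, take $z=0$ near $1$, and concentrate $\chi$ near $1$. The sampling law is then as close as we like to the uniform law on the circle. Its spatial median, which is the limit of the medoids, is therefore as close as we like to the origin. The final peel still converges to $z(0)$.

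## A Proof of Theorem 1

After preliminaries in §A.1, we

- extract a limit and show that its measures have densities (§A.2);
- bound its speed from above (§A.3);
- prove that incomplete convex peeling is nearly as fast as convex peeling (§A.4); and
- deduce the matching lower bound (§A.5).

### A.1 Preliminaries

We take $R_0=X$ to be Poisson with intensity $nf$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-p})$ for every $p$. We use countably many such events, all determined by $X$. For example, each rational disc in $\Omega$ meets $X$ w.o.p. Since $\mathbb P(|X|=n)\asymp n^{-1/2}$, these events also hold w.o.p. for i.i.d. samples. By Borel–Cantelli, almost surely each holds for all large $n$. All limits are taken on that event.

For $k<N$ put $L_{(k)}:=L_{R_k}$ and $K_{(k)}:=\Omega\cap L_{(0)}\cap\dots\cap L_{(k)}$, and keep both constant afterwards. Peels lie on the boundaries of their hulls, so
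$$X\cap\operatorname{int}K_{(k)}\subseteq R_{k+1}\subseteq R_k\subseteq K_{(k)}.\tag{6}$$
By (1), $K_{(k)}$ has the same maximizer and hull as $R_k$ for $k<N$. Almost surely no three points are collinear, so $K_{(k)}$ is a body for $k\le N-2$. Let $\mathcal F_k$ be generated by $S_0,\dots,S_k$.

**Lemma 2 (The unexplored region).** *Given $\mathcal F_k$, on $\{k<N\}$ the set $R_{k+1}$ is Poisson with intensity $nf$ on $K_{(k)}$.*

*Proof.* By (1), disjoint nonempty sets $s_0,\dots,s_k\subseteq X$ are the first $k+1$ peels iff each is its own peel, $s_i\subseteq L_{s_j}$ for $i>j$, and the other points of $X$ lie in $\bigcap_jL_{s_j}$. Only the last condition involves the other points. The multivariate Mecke formula gives the claim. ∎

We use three further facts.

**(T1) Maximal inequality.** If $\chi$ is nondecreasing with total variation $v$, then the set of $b$ with $\sup_{b'\ne b}|\chi(b')-\chi(b)|/|b'-b|>\Lambda$ has measure at most $Cv/\Lambda$.

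**(T2) Parabolic Aleksandrov theorem** [9, Appendix 2]. If $u(s,t)$ is convex in $s$ and monotone in $t$, then at almost every point
$$u(s+\xi,t+\tau)=u+u_s\xi+\tfrac12u_{ss}\xi^2+u_t\tau+o(\xi^2+|\tau|).$$

**(T3) Convex peeling of an ellipse.** Let $\rho E$ denote the ellipse $E$ shrunk about its center by $\rho\in(0,1)$, and put
$$\tau(E,\rho):=\tfrac{3\alpha}4\,(f_-|E|/\pi)^{2/3}(1-\rho^{4/3}).$$
If $Y$ is Poisson on $E$ with intensity at least $nf_->0$, and $\tau<\tau(E,\rho)$, then w.o.p. $h_Y>\tau n^{2/3}$ on $\rho E$. This is [3, Theorem 1.2 and (1.10)], combined with affine invariance and monotonicity of convex peeling.

### A.2 Concentrated mass does not last

For $k\le N-2$, let $\Theta_k$ be the set of outer normal angles of $L_{(k)}$ at points of $S_k$. By (2), a point of weight $p$ contributes an interval of length at least $2p$. In particular $|\Theta_k|\ge2$.

Let $\varrho_{(k)}(W)$ be the length of the part of $\partial K_{(k)}$ with an outer normal in $W$. For $r>0$ put $\xi=r^{-2/3}n^{-1/3}$ and
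$$B_k(r):=\{\theta\in\Theta_k:\varrho_{(k)}([\theta-\xi,\theta+\xi])\le r\xi\}.$$
Writing $W^\xi$ for the closed $\xi$-neighborhood of $W$, Markov's inequality gives
$$|\Theta_k\cap W|\le|B_k(r)|+2\varrho_{(k)}(W^\xi)/r.\tag{7}$$

**Lemma 3.** *There is $C=C(\Omega,f)$ such that for each $r>0$, w.o.p. $\sum_k|B_k(r)|\le Cr^{1/3}n^{2/3}$.*

*Proof.* Put $\delta=r\xi^2=r^{-1/3}n^{-2/3}$. Fix $\theta$, and call step $k$ a trial if $\theta\in B_k(r)$. At a trial, $S_k$ touches the supporting line of $K_{(k)}$ in direction $\theta$. The cap of $K_{(k)}$ of depth $\delta$ in this direction has width at most $r\xi+2\delta\cot\xi\le3r\xi$, hence area at most $3/n$. By Lemma 2 it misses $R_{k+1}$ with conditional probability at least $p_0=e^{-3\max f}$.

Call a trial successful if it is the last, or if the supporting line has receded by at least $\delta$ at the next trial. Success is determined by the time of the next trial, and has conditional probability at least $p_0$. There are at most $1+\operatorname{diam}(\Omega)/\delta$ successes. So the number $Z(\theta)$ of trials is dominated by a sum of that many independent geometric variables, and $\mathbb Ee^{cZ(\theta)}\le e^{C/\delta}$ for large $n$.

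By Jensen's inequality, the same bound holds for the average of $Z$ over $\theta$. That average is $\frac1{2\pi}\sum_k|B_k(r)|$. Now apply Markov's inequality. ∎

For large $r$, (7) with $W=S^1$ gives $|B_k(r)|\ge1$. Hence $N=O(n^{2/3})$. Support functions of $K_{(k)}$ decrease in $k$, so Helly's selection theorem gives a subsequence along which
$$n^{-2/3}N\to T,\qquad K_{(\lfloor tn^{2/3}\rfloor)}\to K_t\quad\text{for every }t\ge0.$$
Fix this subsequence. By (6), $K_0=\Omega$, and $K_t$ has no interior for $t>T$. Write $\mu_t,L_t,\varrho_t$ for the objects attached to $K_t$. The length measures $\varrho$ converge weakly, with a segment counted on both sides.

**Lemma 4.** *$K_t$ is a body for every $t<T$, and $\mu_t\ll\mathcal H|_{\partial K_t}$ for almost every $t<T$.*

*Proof.* Put $b(t,r)=\liminf_n|B_{\lfloor tn^{2/3}\rfloor}(r)|$ for rational $r$. Fatou's lemma gives $\int_0^Tb(t,r)\,dt\le Cr^{1/3}$. So $\inf_rb(t,r)=0$ for almost every $t<T$. Fix such a $t$.

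If $K_t$ has no interior, then $\varrho_t$ is carried by at most two angles. Apply (7) with $W$ the complement of a small open neighborhood of them. This gives $b(t,r)\ge1$ for all $r$, a contradiction. By monotonicity, $K_t$ is a body for every $t<T$.

Now let $Z\subseteq\operatorname{supp}\mu_t$ be closed and of length zero, and let $W$ be the closed set of normals of $L_t$ at points of $Z$. Since $L_t\supseteq K_t$ is strictly convex, a supporting line of $K_t$ with normal in $W$ touches it only in $Z$. So $\varrho_t(W)=0$.

Given $\varepsilon>0$, the normals of the approximating hulls at points near $Z$ lie in $W^\varepsilon$. Thus (2) and (7) give
$$2\mu_t(Z)\le b(t,r)+2\varrho_t(W^{2\varepsilon})/r.$$
Let $\varepsilon\downarrow0$ and take the infimum over $r$ to get $\mu_t(Z)=0$. ∎

### A.3 The upper bound on the speed

Fix Cartesian coordinates $(s,y)$ with axes at a rational angle.

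**Lemma 5 (Inner ellipses survive).** *Let $\Phi(s,y)=(s,y+a's^2/2)$ with $a'$ rational. Let $E$ be an ellipse with $\Phi(E)\subseteq K_t$ and $f\ge f_->0$ on $\Phi(E)$, and let $0<\tau\le\tau(E,\rho)$. Suppose that for large $n$, the set $E\cap\Phi^{-1}(L_{(k)})$ is convex for all $k=\lfloor t'n^{2/3}\rfloor$ with $t\le t'\le t+\tau$. Then $\Phi(\rho E)\subseteq K_{t+\tau}$.*

*Proof.* By approximation, assume that the parameters of $E$, $f_-$ and $\rho$ are rational, $\Phi(E)\subset\operatorname{int}K_t$, and $\tau<\tau(E,\rho)$. Put $Y=E\cap\Phi^{-1}(X)$ and $k=\lfloor tn^{2/3}\rfloor$. By (6), $\Phi(Y_0)\subseteq R_k$.

If $\Phi(Y_j)\subseteq R_{k+j}$, then the convexity hypothesis gives $\Phi(Y_{j+1})\subseteq\operatorname{int}L_{(k+j)}$, so $\Phi(Y_{j+1})\subseteq R_{k+j+1}$. Since $\Phi$ preserves area, (T3) shows that all sample points in $\Phi(\rho E)$ survive to time $t+\tau$. They become dense in that set. ∎

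For $a'=0$ the convexity hypothesis is automatic. So for each $\varepsilon>0$ there is $\tau>0$, independent of $t$, such that $K_{t+\tau}$ contains the center of every $\varepsilon$-disc in $K_t$. It follows that $T>0$, that $K_t$ is continuous on $[0,T)$, and that its inradius and area vanish as $t\uparrow T$. Monotonicity makes the convergence locally uniform in $t$, and (6) transfers it to $\operatorname{conv}R_k$. It remains to prove (5).

Let $u(s,t)\ge v(s,t)$ be the lower boundary functions of $K_t$ and $L_t$, for $0<t<T$ and $s$ interior to the projection of $K_t$. For almost every $t$, identity (2) reads
$$v_{ss}=q+a,\qquad q:=\frac{2\sigma}g(1+v_s^2)^{3/2},\qquad a:=\frac Ag(1+v_s^2)^{3/2}.$$
Almost everywhere, $q=0$ on $\{u>v\}$, while $u_s=v_s$ and $u_{ss}=v_{ss}$ on $\{u=v\}$. Such graphs, over all rational angles, cover the boundary. So by a partition of unity, (5) follows once we show
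$$u\in H^1_{\rm loc},\qquad u_t=\alpha^{-1}f^{-2/3}q^{1/3}\quad\text{a.e.}\tag{8}$$

The function $a$ is defined away from corners for any hull with interior. For the hull of a finite set, it is the second derivative between corners.

**Lemma 6 (Continuity of the nonlocal term).** *Let $K_j\to K$ be bodies with $\mu_K$ atomless, and let $I$ be a compact interval interior to the projection of $K$. Then $a_j\to a$ in $L^1(I)$. Also $\liminf a_j(s_j)\ge a(s)$ whenever noncorners $s_j$ converge to $s\in I$.*

*Proof.* Let $x_j\in\partial L_{K_j}$ converge to $x$. The curve $\partial L_K$ is $C^1$, so normals converge. The integrands defining $g$ and $A$ therefore converge uniformly away from $x$. The first is bounded and $\mu_K\{x\}=0$, so $g_j\to g$ along any such sequence. The second is nonnegative, so $\liminf A_j(x_j)\ge A(x)$. This proves the second claim.

By (2),
$$\int A_j\,d\mathcal H=\int g_j\,d\theta-2\longrightarrow\int g\,d\theta-2=\int A\,d\mathcal H.$$
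Fatou's lemma, applied to the arc over $I$ and to its complement, forces convergence of the integral on each. Together with the lower limit, this gives $L^1$ convergence by Scheffé's argument. The other factors in $a_j$ converge uniformly. ∎

**Proposition 2.** *We have $u\in H^1_{\rm loc}$ and $u_t\le\alpha^{-1}f^{-2/3}q^{1/3}$ almost everywhere.*

*Proof.* We use ellipses
$$E=\Big\{(s,y):\frac{(s-s_0)^2}{p^2}+\frac{(y-l(s)-h)^2}{h^2}\le1\Big\},\qquad h=\kappa p^2,$$
where $l$ is the tangent line at $s_0$ to $u(\cdot,t)-a's^2/2$. Such an ellipse has area $\pi ph$ and lies above $l+\kappa(s-s_0)^2/2$. Whenever Lemma 5 applies with $\tau=\tau(E,\rho)$, it gives
$$\frac{u(s_0,t+\tau)-u(s_0,t)}\tau\le\frac{(1-\rho)h}\tau=\frac{4(1-\rho)}{3(1-\rho^{4/3})}\cdot\frac{\kappa^{1/3}}{\alpha f_-^{2/3}}.\tag{9}$$
The first factor on the right is at most $4/3$, and tends to $1$ as $\tau\downarrow0$.

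*Regularity.* Work in a compact rectangle of $(s_0,t)$. Take $a'=0$ and a fixed small $h$. Let $\kappa(s_0,t)$ be $1$ plus the maximal difference quotient of $u_s(\cdot,t)$ at $s_0$, over a slightly larger interval. Then $E\subseteq K_t$, so (9) bounds the increment of $u$ by $C\tau\kappa^{1/3}$ for $\tau\le c\kappa^{-1/3}$. For larger $\tau$ that bound is trivial. By (T1), $\int\kappa^{2/3}ds_0\le C$. The time difference quotients are thus bounded in $L^2$, and $u\in H^1_{\rm loc}$.

*The bound.* If $u>v$ at $(s_0,t)$, then a neighborhood of the boundary point lies in $L_{(k)}$ for all nearby times and large $n$. The sets $K_{(k)}$ do not change there, so $u_t=0$.

Otherwise we may assume that $\mu_t$ is atomless and $u_{ss}=q+a$ at $(s_0,t)$. Take rational $a'<a(s_0,t)$ and $\kappa>u_{ss}-a'$. By Lemma 6, the lower boundary of $L_{(k)}$ minus $a's^2/2$ is convex near $s_0$, for all nearby times and large $n$. So Lemma 5 applies for small $p$ and $\tau$. In (9), let $\tau\downarrow0$, then $p\downarrow0$ with $f_-=\min_{\Phi(E)}f$, and finally $a'\uparrow a$ and $\kappa\downarrow q$. ∎

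### A.4 Incomplete convex peeling

Lemma 6 gives no pointwise upper bound on $a_j$. Some hull vertices may therefore escape removal, even in sheared coordinates. The next lemma shows that $L^1$ control is enough.

A *chart* is a map $(s,y)\mapsto(s_0+\varepsilon s,\ \varepsilon'y+P(s))$, with $\varepsilon,\varepsilon'>0$ and $P$ a polynomial of degree at most two. In a chart, let $u_{(k)}$ and $v_{(k)}$ be the lower boundary functions of $K_{(k)}$ and $L_{(k)}$. Given $\vartheta,\eta,\bar f>0$, call step $k$ *good* if

- $u_{(k)}-(1+\vartheta)s^2/2$ and $v_{(k)}-(1+\vartheta)s^2/2$ have oscillation at most $\eta$ on $[-1,1]$;
- $\int_{-1}^1|v_{(k)}''|\,ds\le\eta$, with corners excluded; and
- $f\le\bar f$ on the part of $K_{(k)}$ where $|s|\le1$ and $y\le u_{(k)}+1$.

**Lemma 7 (Robust speed).** *For $\vartheta\in(0,\frac1{10})$ there is $\eta>0$, depending only on $\vartheta$, with the following property. Fix a chart, $\bar f$, and $0\le t_0<t_1$. Put $k_i=\lfloor t_in^{2/3}\rfloor$ and $\lambda=n\varepsilon\varepsilon'\bar f$. W.o.p., if $k_1\le N-2$, $u_{(k_1)}$ is defined on $[-1,1]$, and all but a fraction $\eta$ of the steps in $[k_0,k_1]$ are good, then*
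$$\max_{[-1,1]}\big(u_{(k_1)}-u_{(k_0)}\big)\ge(1-7\vartheta)\,\alpha^{-1}\lambda^{-2/3}(k_1-k_0).$$

*Proof.* We choose $\Lambda$, then $J$, then $M$ and $\delta$, and finally $\eta$.

*Sliding parabolas.* Put
$$m_k(b):=\min_{|s|\le1}\big[u_{(k)}(s)-s^2/2-bs\big],$$
and let $s_k(b)$ be the least minimizer. Then $m_k$ is nondecreasing in $k$, $s_k$ is nondecreasing in $b$, and $m_k'=-s_k$ almost everywhere. We will bound the average of $m_{k_1}-m_{k_0}$ over $\mathcal B=[-\vartheta/4,\vartheta/4]$ from below, which suffices. If $\eta$ is small, then $|s_k|\le1/3$ on $\mathcal B$ at good steps.

Call $b$ *tame* at step $k$ if $|s_k(b')-s_k(b)|\le\Lambda|b'-b|$ for all $b'$. By (T1), choose $\Lambda$ so that all but a fraction $\vartheta$ of $\mathcal B$ is tame. For tame $b$ and every $\zeta$,
$$u_{(k)}(s)-\tfrac{s^2}2-bs\ge m_k(b+\zeta)+\zeta s\ge m_k(b)+\zeta(s-s_k(b))-\tfrac{\Lambda}2\zeta^2.$$
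Introduce microscopic coordinates $(z,\bar y)$ by
$$s=s_k(b)+\lambda^{-1/3}z,\qquad y=u_{(k)}(s_k(b))+(b+s_k(b))\lambda^{-1/3}z+\lambda^{-2/3}\bar y.$$
Optimizing over $\zeta$ shows that in these coordinates
$$u_{(k)}\ge(1+1/\Lambda)\,z^2/2.\tag{10}$$

*A finite certificate.* Let $Y$ be a unit Poisson process on $\{\bar y>z^2/2\}$. Put $H=(1-\vartheta)J/\alpha$ and $z_0=\sqrt{2\Lambda H}$. Let $\mathcal T$ consist of the points of $Y$ on or below some line
$$\bar y=\beta z-\beta^2/2+H+1,\qquad|\beta|\le z_0+1.\tag{11}$$
The law of $Y$ is invariant under the shears $(z,\bar y)\mapsto(z+c,\bar y+cz+c^2/2)$. By (3) and convexity, $\operatorname{conv}Y_{J-1}$, written in the coordinates $(z/\sqrt J,\bar y/J)$, therefore converges locally in probability to $\{\bar y\ge z^2/2+1/\alpha\}$. In those coordinates, $\mathcal T$ stays in a fixed compact set below this region. So we can fix $J$ such that, with probability at least $1-\vartheta/2$, the set $\mathcal T$ lies in the first $J-1$ layers.

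Almost surely, each $\operatorname{conv}Y_j$ meets every vertical line, only finitely many points of $Y$ lie below any line, and no three are collinear. Hence each point $p$ of a layer has a bounded open interval $I(p)$ of slopes with the following property. All other points of $Y$ on or below a line through $p$ with slope in $I(p)$ belong to earlier layers. Call these finitely many points the *predecessors* of $p$.

The closure $\mathcal T'$ of $\mathcal T$ under taking predecessors is finite, because the layer index decreases. Choose $M\ge z_0+1$ and $\delta<1$ so that, with probability at least $1-\vartheta$, these choices can be made to satisfy:

> **(C)** $\mathcal T$ lies in the first $J-1$ layers, $\mathcal T'\subset[-M,M]^2$, and for each $p\in\mathcal T'$ the interval $I(p)$ lies in $[-M,M]$ and has length greater than $\delta$.

*Idle slopes.* Call a chart slope $\beta$ *idle* at step $j$ if $v_{(j)}(s)-\beta s$ does not attain its minimum over $[-1,1]$ at a point of $S_j$. At a good step with $\eta$ small, the minimum is interior for $|\beta|\le3/4$. An idle slope in this range is thus a value of $v_{(j)}'$ away from corners. Such values have measure at most $\eta$.

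Split the steps into blocks $[k,k+J]$, with $k\in k_0+J\mathbb Z$. Call $b\in\mathcal B$ *obstructed* in a block if the microscopic slopes in $[-M,M]$ that are idle at some step of the block have measure greater than $\delta$. The range $[-M,M]$ corresponds to the chart slopes within $M\lambda^{-1/3}$ of $b+s_k(b)$. In a block of good steps these lie in $[-3/4,3/4]$ for large $n$. The map $b\mapsto b+s_k(b)$ does not decrease distances. By Fubini, the obstructed $b$ in such a block therefore have measure at most $2M(J+1)\eta/\delta$.

Choose $\eta$ so that this is at most $\vartheta|\mathcal B|$, and so that the hypothesis of the lemma allows at most a fraction $\vartheta$ of the blocks to contain a bad step.

*One block.* Condition on $\mathcal F_k$, with $k$ good and $b$ tame. By Lemma 2 and (10), the points of $R_{k+1}$ with $|s|\le1$ and $y\le u_{(k)}+1$ form, microscopically, a Poisson process of intensity at most $1$ above the parabola. Add independent points to obtain $Y$. For large $n$, every point of $R_{k+1}$ with $|s|\le1$ on or below one of the lines used next belongs to $Y$, because those lines cut a bounded region from the parabola.

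Suppose that (C) holds and $b$ is unobstructed. We claim that a point $p\in\mathcal T'$ in layer $i\le J-1$ is absent from $R_{k+i+1}$. Argue by induction on $i$, and suppose $p\in R_{k+i}$. Some slope in $I(p)$ is not idle at step $k+i$. So some $p'\in S_{k+i}$ lies on or below the line through $p$ with that slope. The predecessors of $p$ are absent from $R_{k+i}$ by induction. Hence $p'=p$, proving the claim.

In particular, $\mathcal T$ misses $R_{k+J}$. Given $|z|\le z_0$, choose a slope $\beta$ with $|\beta-z|\le1$ that is not idle at step $k+J$. Its minimizer is a point of $R_{k+J}$, so lies above the line (11). Therefore
$$v_{(k+J)}(z)\ge\beta z-\beta^2/2+H+1\ge z^2/2+H.$$
For $|z|\ge z_0$, (10) gives the same lower bound for $u_{(k)}$. Since $u_{(k+J)}\ge\max(u_{(k)},v_{(k+J)})$, we obtain
$$m_{k+J}(b)\ge m_k(b)+\lambda^{-2/3}H.\tag{12}$$

*Summation.* Say that $b$ *fails* in a block if all its steps are good, $b$ is tame at its start and unobstructed, and (12) is false. This event is $\mathcal F_{k+J}$-measurable, and we have shown that its probability given $\mathcal F_k$ is at most $\vartheta$.

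Apply Azuma's inequality to the fraction of $\mathcal B$ that fails in each block. There are order $n^{2/3}$ blocks, so w.o.p. at most a fraction $2\vartheta$ of the pairs (block, $b$) fail. Thus (12) holds for at least a fraction $1-5\vartheta$ of the pairs. All other increments are nonnegative, and summing proves the lemma. ∎

### A.5 The lower bound on the speed

Since $u_t\ge0$, we need only consider points with $q>0$. Almost every such point $(s_0,t_0)$ has the expansion (T2), satisfies $u_{ss}=q+a$, and is a Lebesgue point both of $a$ and of the indicator of $\{u=v\}$. Here Lebesgue points refer to the parabolic rectangles $[s_0-2\varepsilon,s_0+2\varepsilon]\times[t_0,t_0+\varepsilon^2]$.

Fix rational $\vartheta\in(0,\frac1{10})$ and rational $\bar f>f(s_0,u(s_0,t_0))$. Take $t_1=t_0+\varepsilon^2$ and the chart
$$\varepsilon'=\frac{q\,\varepsilon^2}{1+\vartheta},\qquad P(s)=u+u_s\varepsilon s+\tfrac12a\,\varepsilon^2s^2,$$
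with coefficients evaluated at $(s_0,t_0)$. In this chart, as $\varepsilon\downarrow0$, the function $u(\cdot,t)-(1+\vartheta)s^2/2$ has oscillation $o(1)$ on $[-2,2]$, uniformly for $t\in[t_0,t_1]$.

For all but a fraction $o(1)$ of these times, two more statements hold. First, $v=u$ outside a subset of $[-2,2]$ of measure $o(1)$. Since $v$ plus a fixed multiple of $s^2$ is convex, this gives $v=u+o(1)$ uniformly on $[-\frac32,\frac32]$. Second, the chart version of the nonlocal term,
$$(1+\vartheta)\big(a-a(s_0,t_0)\big)/q(s_0,t_0),$$
has $L^1$ norm $o(1)$.

Fix $\varepsilon$ so that these errors are below $\eta/2$. They remain so after an arbitrarily small perturbation that makes the chart and times rational. For almost every $t$, the discrete boundaries converge uniformly, and their second derivatives between corners converge in $L^1$ by Lemma 6. So the hypothesis of Lemma 7 holds for large $n$.

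Pass to the limit and remove the perturbation. In the original coordinates, we get
$$\max_{|s-s_0|\le\varepsilon}\big[u(s,t_0+\varepsilon^2)-u(s,t_0)\big]\ge\frac{1-7\vartheta}{\alpha\bar f^{2/3}}\Big(\frac q{1+\vartheta}\Big)^{1/3}\varepsilon^2.$$
By (T2), the left side is $u_t\varepsilon^2+o(\varepsilon^2)$. Let $\varepsilon\downarrow0$, then $\vartheta\downarrow0$ and $\bar f\downarrow f$. With Proposition 2, this proves (8) and Theorem 1. ∎

## B Proof of Theorem 2

Notation introduced here is independent of §A.

### B.1 Polar coordinates

Use the origin from the definition of regularity. Let $r\le\ell$ be the radial functions of $K_t$ and its hull. Primes denote derivatives in the polar angle $\phi$, and stars refer to $K^*_t$. Since $\partial_tr^*<0$, the body $K_t^*$ is its own hull, and in particular is strictly convex. Put
$$w=\ell-r^*,\qquad\omega=\|w\|_{C^1},\qquad\mathcal E=\|r-r^*\|_{H^1}^2,\qquad\beta=\|f-f^*\|_\infty.$$
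We work on an initial time interval on which $\|r-r^*\|_\infty\le\varepsilon_0$. By continuity of hulls and convexity, $\omega$ and $\|\ell-r\|_\infty$ tend to zero with $\varepsilon_0$, uniformly in time. Constants depend only on $K^*$ and $f^*$.

Fix a time at which both maximizers have densities. Let $\gamma=\ell\,(\cos\phi,\sin\phi)$, $J=|\gamma'|$ and $\mu_{K_t}=m\,d\phi$, and put
$$d(\phi,\psi)=|\gamma(\psi)-\gamma(\phi)|,\qquad P(\phi,\psi)=\det\big(\gamma'(\phi),\gamma(\psi)-\gamma(\phi)\big)\ge0.$$
Then
$$Jg=\int\frac Pd\,m\,d\psi,\qquad J^2A=\int\frac{P^2}{d^3}\,m\,d\psi.\tag{13}$$
By (2), $\ell\in W^{2,1}$ and
$$\ell''=\ell+\frac{2\ell'^2}\ell-\frac J{g\ell}\big(2Jm+J^2A\big).\tag{14}$$
Equation (5) says that $\partial_tr=-F$ weakly, where
$$F=Bm^{1/3},\qquad B=\frac{J}{\alpha f(\gamma)^{2/3}\ell}\Big(\frac2{gJ}\Big)^{1/3}.\tag{15}$$
On $\{r<\ell\}$ we have $m=0$, and we set $B=B^*$ there. By regularity and (15), $m^*$ is bounded above and away from zero.

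Put $\zeta=m-m^*$ and define the *dissipation*
$$D:=\int\zeta\,\big(m^{1/3}-m^{*1/3}\big)\,d\phi\ge0.$$
Factor the difference of cubes and apply the Cauchy–Schwarz and Hölder inequalities. For every arc $I$, this gives
$$\Big(\int_I|\zeta|\Big)^2\le\tfrac32D\int_I\big(m^{2/3}+m^{*2/3}\big)\le3|I|^{1/3}D.\tag{16}$$
Also $|m^{1/3}-m^{*1/3}|\le C|\zeta|$, and
$$|\{r<\ell\}|\le|\{m=0\}|\le CD.\tag{17}$$

### B.2 Estimates at a fixed time

With $|\phi-\psi|$ denoting circular distance, we have $d\asymp|\phi-\psi|$ and
$$|d-d^*|+|P-P^*|\le C\omega|\phi-\psi|,\qquad|\partial_\phi(d-d^*)|\le C\omega,\qquad P^*\le C|\phi-\psi|^2.\tag{18}$$

**Lemma 8 (Linearization).** *Let $Q(\phi)=\int(P-P^*)^2d^{-3}m\,d\psi$. Almost everywhere,*
$$w''=-p_1\zeta-p_2Q+O(\omega),\qquad F-F^*=B\big(m^{1/3}-m^{*1/3}\big)+O(\omega+\beta),$$
*where $p_1$, $p_2$ and $B$ lie between positive constants.*

*Proof.* Let $Z$ be the mean-zero primitive of $\zeta$. Both $\int d\,m\,d\psi$ and $\int d^*m^*d\psi$ are constant in $\phi$. Hence, by (18),
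$$-\iint d\,\zeta(\phi)\zeta(\psi)=\iint(d-d^*)\,\zeta(\phi)m^*(\psi)\le C\omega\|Z\|_2.$$
Off the diagonal, $\partial_\phi\partial_\psi d=P(\phi,\psi)P(\psi,\phi)/d^3$. On the diagonal it has the mass that makes each row integrate to zero. So the left side equals
$$\frac12\iint\frac{P(\phi,\psi)P(\psi,\phi)}{d^3}\big(Z(\phi)-Z(\psi)\big)^2.$$
By strict convexity of $K_t^*$ and smallness of $\omega$, the kernel is bounded below for $|\phi-\psi|\ge1$. Expanding $Z$ in Fourier series then bounds the integral below by $c\|Z\|_2^2$. Thus $\|Z\|_2\le C\omega$.

The kernels $P^*/d^*$ and $P^{*2}/d^{*3}$ are uniformly Lipschitz in $\psi$, so their integrals against $\zeta$ are $O(\omega)$. Expand $P^2=P^{*2}+2P^*(P-P^*)+(P-P^*)^2$ in (13) and use (18). This gives
$$g=g^*+O(\omega),\qquad J^2A=J^{*2}A^*+Q+O(\omega).$$
Substitute into (14) and (15), with $p_1=2J^2/(g\ell)$ and $p_2=J/(g\ell)$. ∎

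Since $Q,F\ge0$, we have $-Q(F-F^*)\le CQ$. Lemma 8, (16) and Young's inequality therefore give
$$\int w''(F-F^*)\le-cD+C\Big(\omega^2+\beta^2+\int Q\Big).\tag{19}$$

**Lemma 9 (Absorbing the errors).** *For every $\eta>0$ there is $C_\eta$ such that, for all sufficiently small $\varepsilon_0$,*
$$\omega^2+\int Q\le\eta D+C_\eta\|w\|_2^2.$$

*Proof.* For small $\delta$, let $\Xi=\sup_{|I|\le2\delta}\int_I|w''|$. Taylor's formula gives
$$P=\det\Big(\gamma'(\phi),\int_\phi^\psi(\psi-\chi)\gamma''(\chi)\,d\chi\Big).$$
So for $\phi=\psi\pm s$,
$$|P-P^*|\le C\omega s^2+C\int_0^s\tau\,|w''(\psi\pm\tau)|\,d\tau.$$
By Minkowski's inequality, the last integral has norm at most $\Xi/\sqrt2$ in $L^2((0,\delta),s^{-3}ds)$. For $s\ge\delta$, use (18). Since $\int m=1$, we get
$$\int Q\le C\Xi^2+C\omega^2\log(1/\delta).\tag{20}$$

By (14), $w''\le C$, so $\Xi\le C(\delta+\omega)$. Take $\varepsilon_0$ so small that $\omega\log(1/\delta)\le\delta$. Then (20) gives $\int Q\le C\delta(\Xi+\omega)$. Lemma 8 and (16) now yield
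$$\Xi\le C\delta^{1/6}\sqrt D+C\delta(\Xi+\omega).$$
Every arc of length $2\delta$ contains a point where $|w'|\le C_\delta\|w\|_2$, so $\omega\le C\Xi+C_\delta\|w\|_2$. For small $\delta$ it follows that
$$\Xi+\omega\le C\delta^{1/6}\sqrt D+C_\delta\|w\|_2.$$
Insert this in (20), and choose $\delta$ with $C\delta^{1/3}\log(1/\delta)\le\eta$. ∎

### B.3 The energy inequality

Convexity gives $r''\le C$ as measures. Since $r$ decreases in time, the singular part of $r''$ has a favorable sign in
$$\tfrac12\|r'(t)\|_2^2-\tfrac12\|r'(t-\tau)\|_2^2\le\big\langle r''(t),\,r(t-\tau)-r(t)\big\rangle\le\int r''_{\rm ac}(t)\,\big(r(t-\tau)-r(t)\big).$$
Divide by $\tau$, integrate in time, and let $\tau\downarrow0$. The difference quotients converge to $F$ in $L^1$ and almost everywhere. The norm $\|r'(t)\|_2$ is continuous in $t$, by convexity. Also $r''_{\rm ac}=\ell''$ almost everywhere on $\{F>0\}\subseteq\{r=\ell\}$. Fatou's lemma, applied with the nonnegative factor $C-r''_{\rm ac}$, gives
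$$\tfrac12\|r'(t)\|_2^2-\tfrac12\|r'(0)\|_2^2\le\int_0^t\!\!\int\ell''F.$$
With (14), this shows in particular that $D<\infty$ for almost every $t$.

The other terms of $\mathcal E$ can be differentiated directly, since $r^*$ is regular. As $\mathcal E(0)=0$, we obtain
$$\tfrac12\mathcal E(t)\le\int_0^t\Big[\int w''(F-F^*)+\int(\ell-r)(F^*)''-\int(r-r^*)(F-F^*)\Big].$$
By (17), the middle term is at most $C\|\ell-r\|_\infty D$, and
$$\|w\|_2^2\le2\mathcal E+C\|\ell-r\|_\infty^2D.$$
By Lemma 8 and (16), the last term is at most $C\sqrt{\mathcal E}\,(\sqrt D+\omega+\beta)$.

Now use (19) and Lemma 9, choosing first $\eta$ and then $\varepsilon_0$ small. All positive multiples of $D$ are absorbed, leaving
$$\mathcal E(t)\le C\int_0^t(\mathcal E+\beta^2).$$
Gronwall's inequality gives $\|r-r^*\|_\infty\le C\beta$. If $C\beta<\varepsilon_0$, continuity extends this bound to all $t\le t_1$ with $t<T$. The area stays bounded below on that interval, so completeness forces $T>t_1$. The last assertion of Theorem 2 follows from Theorem 1. ∎

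## C Proof of Proposition 1

Extend $f$ smoothly, and let $r_0$ be the radial function of $\Omega$. By (2), $\partial\Omega$ has positive curvature. Put $\mathcal X=C^{2,1/2}(S^1)$ and $\mathcal D=C^{4,1/2}(S^1)$. For $r$ near $r_0$ in $\mathcal D$ and any $m\in\mathcal X$, define $g$ and $A$ by (13) with $\ell=r$, and set
$$\mathcal L_rm:=2m+J(A-\kappa g),$$
where $\kappa$ is the curvature. By the proof of Lemma 1, this is $J$ times the second arclength derivative of the potential of $m\,d\phi$. It has integral zero, and it vanishes iff that potential is constant on the curve.

Write $\psi=\phi+z$. By Taylor's formula, $d/|z|$ and $P/z$ are smooth expressions in $\gamma'$ and its averages, while $P/z^2$ also involves an average of $\gamma''$. So the kernels in (13) are smooth maps from $\mathcal D$ to $\mathcal X$, uniformly in $z$. Their derivatives at $r_0$ in a direction $w$ are bounded in $\mathcal X$ by $C\|w\|_{C^{3,1/2}}$. At $r_0$, the kernels are continuous and are smooth on each side of $z=0$. Integration by parts shows that the corresponding operators gain a derivative.

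Thus $m\mapsto\mathcal L_{r_0}m+\int m$ is $2I$ plus a compact operator. An element of its kernel has mass zero and constant potential, so it vanishes by strict negative type. The operator is therefore invertible, and
$$m(r):=\Big(\mathcal L_r+\int\Big)^{-1}1$$
depends smoothly on $r$, has mass one, and has constant potential. Strict negative type identifies $m(r_0)$ with the density of $\mu_\Omega$. So for $r$ near $r_0$, the density $m(r)$ is positive and is that of the maximizer.

The flow is now $\partial_tr=\mathcal G(r):=-Bm(r)^{1/3}$, with $\mathcal G$ smooth from a neighborhood of $r_0$ in $\mathcal D$ to $\mathcal X$. Only the variation of $\kappa$ contributes at top order. Hence $\mathcal G'(r_0)w=pw''+\mathcal Rw$, where $p$ is smooth and positive and $\mathcal R:C^{3,1/2}\to\mathcal X$ is bounded. This operator is sectorial with domain $\mathcal D$. The same construction in higher Hölder spaces shows that $\mathcal G(r_0)$ is smooth, so it lies in $\mathcal D$.

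Under these hypotheses, [11, Theorem 8.1.1] gives a solution in $C([0,t_2];\mathcal D)\cap C^1([0,t_2];\mathcal X)$ for some $t_2>0$. It is regular on $[0,t_1]$ for every $t_1<t_2$. ∎
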